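# PERSISTENT LAGRANGIAN SUBGRADIENTS OF NONCONVEX SUPREMUM FUNCTIONS WITH LIPSCHITZIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the supremum of a uniformly Lipschitzian family of functions over an arbitrary index set $T$. In every Banach space we estimate its approximate subdifferential by an inner limit of regular subgradients of Lagrangians along finite-dimensional subspaces. The inner limit is taken over finite subfamilies and over almost all small additive shifts of their members. In Asplund spaces this gives an estimate of the limiting subdifferential that is contained in the one of Mordukhovich and Nghia, and that can be strictly smaller for two piecewise linear functions on the line. In separable Banach spaces the estimate of the approximate subdifferential becomes an equality, at all points simultaneously, after any shift outside a meager subset of $\ell_\infty(T)$. For finite $T$ the exceptional shifts are covered by countably many compact null sets. This description is sharp for two functions on the plane, where even the Lagrangian refinement of the earlier estimate can be strict for almost every shift.

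## 1 Introduction

Semi-infinite and infinite programming deal with the problems

$$\text{minimize }\ \varphi(x)\quad\text{subject to}\quad f_t(x)\le 0,\ \ t\in T, \tag{1.1}$$

on a Banach space $X$, where $T$ may be any nonempty set. The constraints are encoded by the single function

$$f(x):=\sup\{f_t(x)\mid t\in T\}, \tag{1.2}$$

so a better description of the subgradients of $f$ yields better optimality conditions for (1.1).

For convex data exact descriptions are available; see [8] and, for recent developments, [2]. For nonconvex data the general results are upper estimates. Clarke [4, Theorem 2.8.2] treated generalized gradients over compact index sets, and Borwein and Zhu [1] obtained a fuzzy estimate in reflexive spaces. Our starting point is the theorem of Mordukhovich and Nghia [11, Theorem 3.2]. Put

$$T_\varepsilon(\bar x):=\{t\in T\mid f_t(\bar x)\ge f(\bar x)-\varepsilon\}.$$

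Let $\Lambda_\varepsilon(y)$ consist of the finitely supported probability vectors $\lambda$ on $T_\varepsilon(\bar x)$ such that all $f_t$ with $\lambda_t>0$ take the same value at $y$. If $X$ is Asplund and the $f_t$ are uniformly Lipschitzian around $\bar x$, that theorem estimates the limiting subdifferential by

$$\partial f(\bar x)\subset\bigcap_{\varepsilon>0}\operatorname{cl}^*\bigcup\Big\{\sum_t\lambda_t\partial f_t(y)\ \Big|\ \|y-\bar x\|\le\varepsilon,\ \lambda\in\Lambda_\varepsilon(y)\Big\}. \tag{1.3}$$

Equality is obtained there under reflexivity, lower regularity, and an outer stability condition. Pérez-Aros [14] extended the estimates of [11] to lower semicontinuous families. The paper [12] uses subgradients of the *Lagrangian* $L_\lambda:=\sum_t\lambda_tf_t$ in place of sums of subgradients, as does the rule for finite maxima [10, Theorem 3.46]. Combining this feature with (1.3) leads to the set

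$$\Gamma(\bar x):=\bigcap_{\varepsilon>0}\operatorname{cl}^*\bigcup\big\{\partial L_\lambda(y)\ \big|\ \|y-\bar x\|\le\varepsilon,\ \lambda\in\Lambda_\varepsilon(y)\big\}. \tag{1.4}$$

It lies in the right-hand side of (1.3) and serves as our benchmark.

All these estimates are *outer* limits: one sequence of nearly active indices suffices to admit a functional. We show that a true subgradient passes a much stronger test. Multipliers for it exist for *every* sufficiently large finite subfamily and for *almost every* small shift $f_t\mapsto f_t+z_t$. They are supported on indices attaining the shifted maximum, and they give *regular* subgradients of the Lagrangian along finite-dimensional subspaces. Denote by $M(\bar x)$ the set of functionals that pass this test (Definition 3.2). For uniformly Lipschitzian families we prove the following.

- In every Banach space, $M(\bar x)$ contains Ioffe's approximate subdifferential $\partial_af(\bar x)$. In Asplund spaces $\partial f(\bar x)\subset M(\bar x)\subset\Gamma(\bar x)$, and the last inclusion may be strict (Theorem 3.3 and Example 3.4). Thus (1.3) is improved under its own hypotheses, for the unperturbed data.
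- In separable Banach spaces, the inclusion $\partial_af\subset M$ becomes an equality at all points after any shift outside a meager subset of $\ell_\infty(T)$. It also becomes one almost surely after a suitable, arbitrarily small random shift. For finite $T$ the exceptional shifts lie in a countable union of compact null sets (Theorem 4.1). No regularity or semialgebraicity is assumed.
- For two functions on $\mathbb R^2$ the last description is sharp, whereas (1.4) can be inexact for almost every shift (Theorem 4.2).

In particular, equality does not hold for all data. We make no claim about the non-Lipschitzian families covered in [14].

Several ingredients come from earlier work. Reduction to finite subfamilies by compactness is used in [1, 11, 14], and restriction to finite-dimensional subspaces underlies Ioffe's theory [9]. The stability of subgradients under approximation is classical; see [15, Corollary 8.47]. Obtaining multipliers from a value function, in particular for almost all perturbations, goes back to [3]; see also [5, Chapter 3]. The countable base argument in Section 4 is a measure analogue of the proof of Fort's theorem [7]. Generic optimality conditions for smooth and semialgebraic programs are studied in [16] and [6], respectively.

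Section 2 fixes the setting. Section 3 contains the upper estimates, and Section 4 studies their exactness. Section 5 gives an application to (1.1). Three technical lemmas, which do not depend on Sections 3–5, are proved in Section 6.

We write $\mathbb B_r(x)$ for closed balls, $\mathbb B^*$ for the dual unit ball, and $\operatorname{cl}^*$ for the weak\* closure. Given a subspace $E\subset X$, the symbol $\|x^*\|_E$ denotes the norm of the restriction $x^*|_E$. The words "null" and "almost every" refer to Lebesgue measure.

## 2 Definitions and Preliminary Facts

Throughout the paper $X$ is a Banach space, $U\subset X$ is open, $\bar x\in U$, and $K>0$. The functions $f_t\colon U\to\mathbb R$ satisfy

$$|f_t(x)-f_t(y)|\le K\|x-y\|\quad\text{for all }x,y\in U,\ t\in T, \tag{2.1}$$

and their supremum $f$ is finite on $U$. Hence $f$ is $K$-Lipschitzian as well.

Let $g$ be $K$-Lipschitzian on $U$. Its *regular subdifferential along a subspace* $E$ is

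$$\widehat\partial_Eg(y):=\{y^*\in X^*\mid g(y+e)\ge g(y)+\langle y^*,e\rangle+o(\|e\|)\ \text{ as }e\to0,\ e\in E\}.$$

Membership in this set depends only on $y^*|_E$ and implies $\|y^*\|_E\le K$. By the Hahn–Banach theorem we may therefore take $y^*\in K\mathbb B^*$ without changing $y^*|_E$, and we do so when needed.

The choice $E=X$ gives the usual regular subdifferential $\widehat\partial g(y)$. In an Asplund space, the *limiting subdifferential* $\partial g(x)$ consists of the weak\* limits of sequences $y_j^*\in\widehat\partial g(y_j)$ with $y_j\to x$. In such spaces the sum rule $\partial(g+h)(y)\subset\partial g(y)+\partial h(y)$ holds for every lower semicontinuous $h$ finite at $y$ [10, Theorem 3.36].

The *approximate subdifferential* [9] of $g$ can be described as follows: $x^*\in\partial_ag(x)$ if and only if for every finite-dimensional subspace $E$ and every $\varepsilon>0$ there are

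$$y\in\mathbb B_\varepsilon(x)\cap U\quad\text{and}\quad y^*\in\widehat\partial_Eg(y)\quad\text{with}\quad\|y^*-x^*\|_E\le\varepsilon. \tag{2.2}$$

It is immediate that the graph of $\partial_ag$ is a closed subset of $U\times K\mathbb B^*$ in the norm$\times$weak\* topology and contains the graph of $\widehat\partial g$. Thus $\partial g(x)\subset\partial_ag(x)$ in Asplund spaces. The two sets coincide in separable Asplund spaces [10, Theorem 3.59].

For a nonempty set $S\subset T$, let $\Delta(S)$ be the set of finitely supported probability vectors on $S$. For a bounded *shift* $z=(z_t)$, defined at least on $S$, put

$$f_S^z(y):=\sup_{t\in S}\big(f_t(y)+z_t\big),\qquad S^z(y):=\{t\in S\mid f_t(y)+z_t=f_S^z(y)\},\qquad f^z:=f_T^z .$$

We shall use three elementary observations. First,

$$\widehat\partial_EL_\lambda(y)\subset\widehat\partial_Ef_S^z(y)\quad\text{whenever }\lambda\in\Delta(S^z(y)), \tag{2.3}$$

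because $L_\lambda+\sum_t\lambda_tz_t\le f_S^z$ with equality at $y$.

Second, let $Q\subset U$ be a bounded subset of a finite-dimensional affine subspace, and let $\gamma>0$. Then there is a finite nonempty set $S\subset T$ such that

$$f_S^0\ge f-\gamma\quad\text{on }Q. \tag{2.4}$$

To get it, choose an index in $T_{\gamma/2}(y)$ for each $y$ from a finite $\gamma/(4K)$-net in $Q$.

Third, if $S$ contains an index $t_0\in T_\eta(\bar x)$, then

$$S^z(y)\subset T_{(4K+3)\eta}(\bar x)\quad\text{whenever }\|z\|_\infty\le\eta\ \text{ and }\ \|y-\bar x\|\le2\eta. \tag{2.5}$$

Indeed, for $t\in S^z(y)$ we have $f_t(\bar x)\ge f_t(y)-2K\eta\ge f_{t_0}(y)-(2K+2)\eta\ge f(\bar x)-(4K+3)\eta$.

## 3 Subdifferential Estimates via Inner Limits

We begin with a fuzzy estimate in which both the subfamily and the shift can be prescribed.

**Theorem 3.1 (fuzzy estimates stable under shifts).** *Let $x^*\in\partial_af(\bar x)$, let $E_0$ be a finite-dimensional subspace, and let $\varepsilon>0$. Then there are $a\in X$ and $\rho>0$ with the following property. For each finite-dimensional affine subspace $Y=b+E$ with $E\supset E_0$ and $\operatorname{dist}(a;Y)<\rho$, there are a finite set $S_0\subset T$ and $\delta>0$ such that the assertions below hold for every finite $S$ with $S_0\subset S\subset T$.*

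**(i)** *For almost every $z\in[-\delta,\delta]^S$ there exist $y$, $\lambda$, and $y^*\in\widehat\partial_EL_\lambda(y)$ satisfying*

$$y\in Y\cap\mathbb B_\varepsilon(\bar x),\qquad\lambda\in\Delta\big(S^z(y)\cap T_\varepsilon(\bar x)\big),\qquad\|y^*-x^*\|_{E_0}\le\varepsilon. \tag{3.1}$$

**(ii)** *If $X$ is Asplund, then for every $z\in[-\delta,\delta]^S$ there exist $y$, $\lambda$, and $y^*\in\partial L_\lambda(y)$ satisfying (3.1).*

**Proof.** We may assume that $\mathbb B_\varepsilon(\bar x)\subset U$. Put $\eta:=\varepsilon/(4K+3)$. By (2.2) there are $a\in\mathbb B_\eta(\bar x)$ and $p\in\widehat\partial_{E_0}f(a)\cap K\mathbb B^*$ with $\|p-x^*\|_{E_0}\le\eta$. Lemma 6.1, applied to $g=f$, provides $\rho$ and $\delta$, and we may take $\delta\le\eta$. For a given $Y$ it also provides a compact set $Q\subset Y\cap\mathbb B_\eta(a)$ and a function $\psi$.

Using (2.4), choose a finite set $S_0$ that meets $T_\eta(\bar x)$ and satisfies $f_{S_0}^0\ge f-\delta$ on $Q$. If $S\supset S_0$ is finite and $z\in[-\delta,\delta]^S$, then $|f_S^z-f|\le2\delta$ on $Q$. Hence $f_S^z+\psi$ attains its minimum over $Q$ at a point $y$ interior to $Q$ relative to $Y$.

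By Lemma 6.1(a), the functional $-\nabla\psi(y)$ has an extension $y^*$ with $\|y^*-p\|_{E_0}\le\eta$. For almost every $z$, Lemma 6.2 gives $\lambda\in\Delta(S^z(y))$ with $y^*\in\widehat\partial_EL_\lambda(y)$. Since $\|y-\bar x\|\le2\eta$ and $\|y^*-x^*\|_{E_0}\le2\eta$, assertion (i) follows from (2.5).

To prove (ii), approximate $z$ by shifts $z^j\in[-\delta,\delta]^S$ for which (i) holds. The corresponding points $y_j$ lie in the compact set $Y\cap\mathbb B_\varepsilon(\bar x)$. Pass to a convergent subsequence and apply Lemma 6.3(ii). The conditions in (3.1) are preserved in the limit. △

Taking $Y=a+E_0$ and $z=0$ in (ii) and using the sum rule, we recover [11, Theorem 3.1(i)]. The other choices of $S$ and $z$ lead to a smaller pointwise estimate.

Fix a family $\mathcal E$ of finite-dimensional subspaces that is directed by inclusion and has dense union in $X$. One may take all finite-dimensional subspaces or, for separable $X$, an increasing sequence. A *basic set over* $E_0\in\mathcal E$ is a set

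$$W=V\times\{y^*\in K\mathbb B^*\mid y^*|_{E_0}\in O\}, \tag{3.2}$$

where $V\subset U$ is bounded and open and $O\subset E_0^*$ is open. The basic sets form a base of the norm$\times$weak\* topology of $U\times K\mathbb B^*$. For $E\in\mathcal E$, a finite nonempty set $S\subset T$, and a shift $z$, put

$$G(E,S,z):=\big\{(y,y^*)\in(U\cap E)\times K\mathbb B^*\ \big|\ y^*\in\widehat\partial_EL_\lambda(y)\text{ for some }\lambda\in\Delta(S^z(y))\big\}.$$

**Definition 3.2 (persistent Lagrangian subgradients).** *We write $x^*\in M(\bar x)$ if $x^*\in K\mathbb B^*$ and each basic set $W$ containing $(\bar x,x^*)$ has the following property. For all sufficiently large $E\in\mathcal E$ there are a finite set $S_0\subset T$ and $\delta>0$ such that*

$$G(E,S,z)\cap W\ne\emptyset\quad\text{for every finite }S\supset S_0\text{ and almost every }z\in[-\delta,\delta]^S. \tag{3.3}$$

When $\dim X<\infty$ and $T$ is finite, this has a simple meaning. For each $\varepsilon>0$ and almost every sufficiently small $z$, there are $y\in\mathbb B_\varepsilon(\bar x)$ and $\lambda\in\Delta(T^z(y))$ with $x^*\in\widehat\partial L_\lambda(y)+\varepsilon\mathbb B^*$.

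**Theorem 3.3 (pointwise estimates by persistent subgradients).**

**(i)** *In every Banach space we have $\partial_af(\bar x)\subset M(\bar x)$.*

**(ii)** *If $X$ is Asplund, then $\partial f(\bar x)\subset M(\bar x)\subset\Gamma(\bar x)$. In particular, $M(\bar x)$ is contained in the right-hand side of (1.3).*

**Proof.** Let $x^*\in\partial_af(\bar x)$, and let the set (3.2) contain $(\bar x,x^*)$. Choose $\varepsilon>0$ so that $\mathbb B_\varepsilon(\bar x)\subset V$ and $O$ contains the closed $\varepsilon$-ball around $x^*|_{E_0}$. Take $a$ and $\rho$ from Theorem 3.1. Every sufficiently large $E\in\mathcal E$ contains $E_0$ and satisfies $\operatorname{dist}(a;E)<\rho$. Theorem 3.1(i) with $Y=E$ then gives (3.3). This proves (i) and the first inclusion in (ii).

Now let $X$ be Asplund and $x^*\in M(\bar x)$. Fix a weak\* neighborhood $V^*$ of $x^*$ and $\varepsilon>0$ with $\mathbb B_\varepsilon(\bar x)\subset U$, and put $\eta:=\varepsilon/(4K+3)$. Choose $E_0\in\mathcal E$ and $\gamma>0$ so that $V^*$ contains all $y^*\in K\mathbb B^*$ with $\|y^*-x^*\|_{E_0}\le\gamma$. Apply Definition 3.2 to

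$$W:=\operatorname{int}\mathbb B_\eta(\bar x)\times\{y^*\in K\mathbb B^*\mid\|y^*-x^*\|_{E_0}<\gamma\}.$$

We obtain $E\supset E_0$, a finite set $S$ meeting $T_\eta(\bar x)$, and shifts $z^j\to0$ such that each $G(E,S,z^j)$ meets $W$. By the compactness of $E\cap\mathbb B_\eta(\bar x)$ and Lemma 6.3(ii), there are

$$y\in\mathbb B_\eta(\bar x),\qquad\lambda\in\Delta(S^0(y)),\qquad y^*\in\partial L_\lambda(y)\quad\text{with}\quad\|y^*-x^*\|_{E_0}\le\gamma.$$

Here $\lambda\in\Lambda_\varepsilon(y)$ by (2.5), and $y^*\in V^*$ because $\|y^*\|\le K$. Thus $x^*\in\Gamma(\bar x)$. The last statement follows from the sum rule. △

The gain is visible in the simplest nonconvex setting.

**Example 3.4 (strict improvement on the line).** Let $f_1(x)=x-\frac12|x|$, $f_2(x)=-x-\frac12|x|$, and $\bar x=0$. Then $f(x)=\frac12|x|$ and $\partial f(0)=[-\frac12,\frac12]$.

Since $\partial L_\lambda(0)=\{\lambda_1-\lambda_2\pm\frac12\}$, both $\Gamma(0)$ and the right-hand side of (1.3) equal $[-\frac32,\frac32]$. The numbers $\pm\frac32$ also belong to the estimates in [12] and [14, Theorem 3.8], which admit the derivative of a single nearly active function at any nearby point.

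If $z_2>z_1$, the successive slopes of $f^z$ are $-\frac12,-\frac32,\frac12$. By (2.3), no element of $M(0)$ exceeds $\frac12$. The shifts with $z_1>z_2$ give the lower bound $-\frac12$ in the same way. Hence $M(0)=\partial f(0)$.

Adding functions that do not change the supremum can only enlarge the sets (1.3) and (1.4). On $M(\bar x)$ it has the opposite effect.

**Proposition 3.5 (redundant functions).** *Let $T'\subset T$ define the same supremum as $T$ near $\bar x$, and let $M'(\bar x)$ correspond to $T'$. Then $M(\bar x)\subset M'(\bar x)$. Consequently, if $T$ is countable and the supremum (1.2) is attained at every point of $U$, then $M(x)=\partial_af(x)$ on a dense open subset of $U$.*

**Proof.** Let $x^*\in M(\bar x)$. It suffices to consider basic sets (3.2) containing $(\bar x,x^*)$ such that the two suprema agree on $V$. Take $E$, $S_0$, and $\delta$ as in (3.3). By (2.4) there is a finite set $S_0'\subset T'$ with $f_{S_0'}^0\ge f-\delta/4$ on $V\cap E$. Given a finite $S'$ with $S_0'\subset S'\subset T'$, put $S:=S'\cup S_0$. For

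$$z\in[-\delta/8,\delta/8]^{S'}\times[-\delta,-\delta/2]^{S\setminus S'}$$

we have $S^z(y)=(S')^z(y)$ on $V\cap E$. Hence $G(E,S',z)$ meets $W$ for almost every $z$ in this box, and therefore for almost every $z|_{S'}\in[-\delta/8,\delta/8]^{S'}$. Thus $x^*\in M'(\bar x)$.

Suppose next that $T'$ is a singleton and $x^*\in M'(\bar x)$. By Lemma 6.3(i), each basic set containing $(\bar x,x^*)$ meets the closed graph of $\partial_af$, so $x^*\in\partial_af(\bar x)$. Together with Theorem 3.3(i), this gives $M=\partial_af$ on the interior of each set $\{f_t=f\}$. Under the assumptions of the last statement, the union of these interiors is dense in $U$ by Baire's theorem. △

For instance, take $f_0=0$ and $f_k(x)=(\sin kx-2)/k$, $k\in\mathbb N$, on $\mathbb R$. Then $M(x)=\partial f(x)=\{0\}$, while $\Gamma(x)=[-1,1]$ at every point.

## 4 Exactness of the Estimate

For $z\in\ell_\infty(T)$, let $M^z(x)$ and $\Gamma^z(x)$ denote the sets associated with the family $(f_t+z_t)$. This family again satisfies (2.1).

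**Theorem 4.1 (equality outside a small set of shifts).** *Let $X$ be a separable Banach space, and let $\mathcal E=\{E_k\}$ be an increasing sequence with dense union. Denote by $Z$ the set of $z\in\ell_\infty(T)$ for which the statement*

$$\partial_af^z(x)=M^z(x)\quad\text{for all }x\in U \tag{4.1}$$

*fails. Then the following assertions hold.*

**(i)** *If $T$ is finite, then $Z$ is covered by countably many compact null subsets of $\mathbb R^T$.*

**(ii)** *For any $T$, any $z^0\in\ell_\infty(T)$, and any $\eta>0$, there are an at most countable set $T'\subset T$ and nondegenerate intervals $I_t\subset[0,\eta]$, $t\in T'$, with the following property. If $w_t$, $t\in T'$, are independent and uniformly distributed on $I_t$, and $w_t=0$ for $t\notin T'$, then $z^0+w\notin Z$ almost surely.*

**(iii)** *For any $T$, the set $Z$ is meager in $\ell_\infty(T)$.*

*If $X$ is also Asplund, the left-hand side of (4.1) equals $\partial f^z(x)$.*

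**Proof.** The last statement was recalled in Section 2, and the inclusion "$\subset$" in (4.1) always holds by Theorem 3.3. We split the rest into three steps.

*Step 1: the exceptional sets.* Fix a countable base $\mathcal W$ of $U\times K\mathbb B^*$ consisting of basic sets. Let $\mathcal W_k$ be the collection of its members that are basic over some $E_m$ with $m\le k$. For $W\in\mathcal W_k$ and a finite nonempty set $S\subset T$, define

$$\Omega(k,S,W):=\{w\in\mathbb R^S\mid\text{there is }(y,y^*)\in W\text{ with }y\in E_k,\ y^*\in\widehat\partial_{E_k}f_S^w(y)\}.$$

This set is open. Indeed, let $(y,y^*)$ correspond to $w$. Apply Lemma 6.1 with $g=f_S^w$, $a=y$, $p=y^*$, $Y=E_0=E_k$, and a small $\eta$. If $\|w'-w\|_\infty\le2\delta$, then $f_S^{w'}+\psi$ has a local minimizer $y'\in\mathbb B_\eta(y)$ relative to $E_k$. Hence some $q\in\widehat\partial_{E_k}f_S^{w'}(y')\cap K\mathbb B^*$ satisfies $\|q-y^*\|_{E_k}\le\eta$. For $\eta$ small enough we get $(y',q)\in W$.

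Let $N(k,S)$ be the union of all those sets $D\setminus\Omega(k,S,W)$ that are null, where $W\in\mathcal W_k$ and $D\subset\mathbb R^S$ is a closed cube with rational vertices. Then $N(k,S)$ is a countable union of compact null sets.

*Step 2: a sufficient condition for (4.1).* Put $Q_k:=\{y\in U\cap E_k\mid\|y\|<k\}$. Say that a finite nonempty set $S$ *carries* $z$ on $Q_k$ if, for some $\gamma>0$,

$$f_t(y)+z_t\le f_S^z(y)-\gamma\quad\text{for all }y\in Q_k,\ t\in T\setminus S.$$

In this case $S$ carries all shifts sufficiently close to $z$ as well. Let $\Sigma_k$ be the set of shifts $z$ that are carried on $Q_k$ by some $S$ with $z|_S\notin N(k,S)$. We claim that

$$Z\cap\bigcap_{k}\Sigma_k=\emptyset. \tag{4.2}$$

Let $z\in\bigcap_k\Sigma_k$ and $x^*\in M^z(x)$. Take any $W\in\mathcal W$ containing $(x,x^*)$, with first factor $V$. Choose $k$ so large that $W\in\mathcal W_k$, $V\cap E_k\subset Q_k$, and Definition 3.2 for the shifted family applies to $E_k$. Let $S_k$ carry $z$ on $Q_k$, with $z|_{S_k}\notin N(k,S_k)$.

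By (3.3) there are a finite set $S\supset S_k$ and $\delta>0$ such that $G(E_k,S,z|_S+w)$ meets $W$ for almost every $w\in[-\delta,\delta]^S$. After decreasing $\delta$, the maximal indices on $Q_k$ belong to $S_k$ for all such shifts. Thus (2.3) yields

$$z|_{S_k}+w|_{S_k}\in\Omega(k,S_k,W)\quad\text{for almost every }w\in[-\delta,\delta]^S.$$

By Fubini's theorem, $z|_{S_k}$ lies in a closed rational cube $D$ for which $D\setminus\Omega(k,S_k,W)$ is null. Since $z|_{S_k}\notin N(k,S_k)$, it follows that $z|_{S_k}\in\Omega(k,S_k,W)$.

The functions $f_{S_k}^z$ and $f^z$ agree on $Q_k$, which is open in $E_k$. So there is $(y,y^*)\in W$ with $y^*\in\widehat\partial_{E_k}f^z(y)$. By Lemma 6.3(i), $W$ meets the graph of $\partial_af^z$. This graph is closed and $W$ was arbitrary, whence $x^*\in\partial_af^z(x)$. This proves (4.2).

*Step 3: the three assertions.* If $T$ is finite, it carries every shift. Therefore $Z\subset\bigcup_kN(k,T)$, which is (i).

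To prove (ii), put $\delta_k:=4^{-k}\eta$. Applying (2.4) to the family $(f_t+z_t^0)$, choose finite nonempty sets $S_1\subset S_2\subset\cdots$ with

$$f_{S_k}^{z^0}\ge f^{z^0}-\delta_k/4\quad\text{on }Q_k.$$

Let $T':=\bigcup_kS_k$, and put $I_t:=[\delta_k,2\delta_k]$, where $k$ is the first number with $t\in S_k$. Then $w_t\ge\delta_k$ for $t\in S_k$, and $w_t\le\delta_k/2$ for $t\notin S_k$. Hence $S_k$ carries $z^0+w$ on $Q_k$ with $\gamma=\delta_k/4$. The law of $(z^0+w)|_{S_k}$ is absolutely continuous, so $z^0+w\in\Sigma_k$ almost surely. Now (ii) follows from (4.2).

To prove (iii), fix $k$. The preceding construction shows that the shifts carried on $Q_k$ by finite sets are dense. Take a maximal disjoint family of open balls in $\ell_\infty(T)$ such that, for each ball, one finite set $S$ carries all its elements on $Q_k$. The union of these balls is open and dense.

The restriction map $\ell_\infty(T)\to\mathbb R^S$ is continuous and open. Thus, inside each ball, the complement of $\Sigma_k$ is covered by a sequence of nowhere dense subsets of that ball. Since the balls are disjoint, the union of the $i$-th sets over all balls is nowhere dense for every $i$. The complement of $\Sigma_k$ is therefore meager, and (4.2) gives (iii). △

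For two functions, the validity of (4.1) depends only on $s(z):=(z_2-z_1)/2$. The next result shows that any countable union of closed null sets of such values may be exceptional. It also shows that $M^z$ cannot be replaced by $\Gamma^z$ in Theorem 4.1(i).

**Theorem 4.2 (sharpness of the exceptional sets).** *Let $C_j\subset\mathbb R$, $j\in\mathbb N$, be nonempty, closed, and nowhere dense. There are Lipschitzian functions $f_1,f_2$ on $\mathbb R^2$ such that the following hold at $x=(j,s(z))$ whenever $s(z)\in C_j$.*

**(i)** *We have $0\notin\partial f^z(x)$, while $0\in\partial L_\lambda(x)\subset\Gamma^z(x)$ for some $\lambda\in\Delta(T^z(x))$.*

**(ii)** *If $C_j$ is null, then also $0\in M^z(x)$.*

*In particular, there is a Lipschitzian pair such that, for almost every $z$, the sets $\Gamma^z(x)$ and $\partial f^z(x)$ differ at some point $x$.*

**Proof.** Define $d_j(s):=\frac14\min\{\operatorname{dist}(s;C_j),1\}$ and

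$$u(y):=y_1+2\sum_j\max\{0,\ d_j(y_2)-|y_1-j|\},\qquad f_1(y):=u(y)+y_2,\qquad f_2(y):=u(y)-y_2.$$

The summands are supported in the disjoint strips $|y_1-j|\le\frac14$. Hence $u$ is Lipschitzian, with rank $\frac12$ in $y_2$. Moreover,

$$f^z(y)=u(y)+|y_2-s(z)|+\tfrac12(z_1+z_2).$$

Let $s:=s(z)\in C_j$, and let $p\in\widehat\partial f^z(y)$ with $|y_1-j|<\frac12$. If $y_2\ne s$, then $|p_2|\ge\frac12$. If $y_2=s$, then $d_j(s)=0$ gives $p_1=1$. Thus $0\notin\partial f^z(j,s)$.

Consider now a shift $z'$ such that $s':=s(z')\notin C_j$ and $d_j$ is differentiable at $s'$. Both indices belong to $T^{z'}(y')$ at $y':=(j+d_j(s'),s')$. For $y$ near $y'$,

$$u(y)=\max\{y_1,\ 2j+2d_j(y_2)-y_1\}\ge j+d_j(y_2),$$

with equality at $y'$. Hence $(0,d_j'(s'))\in\widehat\partial u(y')$. Since $|d_j'(s')|\le\frac14$, there is $\lambda\in\Delta(T)$ with $\lambda_1-\lambda_2=-d_j'(s')$. For this multiplier $0\in\widehat\partial L_\lambda(y')$.

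We have $y'\to(j,s)$ as $z'\to z$. Shifts $z'$ of the above kind are dense because $C_j$ is nowhere dense, so Lemma 6.3(ii) gives (i). If $C_j$ is null, almost every shift is of this kind, which gives (ii). For the last statement, choose the sets $C_j$ so that their union has full measure. △

**Remark 4.3 (further limitations).** **(i)** The original estimate (1.3) may be inexact for *every* shift. Take $f_1(y)=y_2+|y_1|$ and $f_2=-f_1$. At $x=(0,s(z))$, the right-hand side of (1.3) for the shifted family contains $\frac12(1,1)+\frac12(1,-1)=(1,0)$. On the other hand, $f^z=|f_1-s(z)|+\text{const}$, and all its regular, and hence all its limiting, subgradients satisfy $|p_1|\le|p_2|$.

**(ii)** For infinite $T$, the intervals in Theorem 4.1(ii) must be adapted to the family. For $f_k(x)=(\sin kx-2)/k$, $k\in\mathbb N$, we have $f_k'(0)=1$, so $1\in M^z(0)$ for all $z$. Yet $f^z\equiv0$ whenever $0\le z_k\le1/k$ for all $k$.

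## 5 Application to Semi-Infinite and Infinite Programs

Theorem 3.3 weakens the qualification condition and sharpens the conclusion of the first assertion in [11, Theorem 5.1]. The reduction to an unconstrained problem is the one used there.

**Theorem 5.1 (KKT conditions via persistent subgradients).** *Let $X$ be Asplund, and let $\bar x$ be a local minimizer of (1.1) with $f(\bar x)=0$. Suppose that $\varphi$ is Lipschitzian around $\bar x$ and that $0\notin M(\bar x)$. Then*

$$0\in\partial\varphi(\bar x)+\mathbb R_+M(\bar x). \tag{5.1}$$

**Proof.** The function $\max\{\varphi-\varphi(\bar x),f\}$ has a local minimum at $\bar x$. By the maximum rule [10, Theorem 3.46] and the sum rule, there is $\mu\in[0,1]$ with $0\in\mu\partial\varphi(\bar x)+(1-\mu)\partial f(\bar x)$. Since $\partial f(\bar x)\subset M(\bar x)$ and $0\notin M(\bar x)$, we have $\mu>0$. Division by $\mu$ gives (5.1). △

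To illustrate, add $x$ to both functions in Example 3.4. The feasible set is then $(-\infty,0]$, and $M(0)=[\frac12,\frac32]$. The sets in (1.3) and (1.4) become $[-\frac12,\frac52]$. They contain the origin and generate the whole line, so they give no information for any cost function. Condition (5.1) correctly rejects $\bar x=0$ for $\varphi(x)=x$.

## 6 Technical Lemmas

The first lemma turns a subgradient along a subspace into a minimization problem that withstands uniform perturbations.

**Lemma 6.1 (stable test functions).** *Let $g$ be $K$-Lipschitzian on $U$, let $E_0$ be a finite-dimensional subspace, and let $p\in\widehat\partial_{E_0}g(a)\cap K\mathbb B^*$. Given $\eta>0$, put*

$$P:=p+\eta\mathbb B^*+(E_0^\perp\cap2K\mathbb B^*).$$

*Then there are $\rho,\delta>0$ such that each finite-dimensional affine subspace $Y=b+E$ with $\operatorname{dist}(a;Y)<\rho$ admits a nonempty compact set $Q\subset Y\cap U\cap\mathbb B_\eta(a)$ and a $C^1$ function $\psi$ on $Y$ with the following properties.*

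**(a)** *For each $y\in Y$, the functional $-\nabla\psi(y)\in E^*$ is the restriction of an element of $P$.*

**(b)** *If $h$ is continuous on $Q$ and $|h-g|\le2\delta$ there, then every minimizer of $h+\psi$ over $Q$ is interior to $Q$ relative to $Y$.*

**Proof.** Choose $r\in(0,\eta]$ so that $\mathbb B_{2r}(a)\subset U$ and

$$g(a+e)\ge g(a)+\langle p,e\rangle-\tfrac\eta4\|e\|\quad\text{for }e\in E_0,\ \|e\|\le2r.$$

Define

$$\sigma(x):=\max_{q\in P}\langle-q,x-a\rangle=-\langle p,x-a\rangle+\eta\|x-a\|+2K\operatorname{dist}(x-a;E_0).$$

For $x\in\mathbb B_r(a)$, let $e\in E_0$ be a nearest point to $x-a$, and put $d:=\|x-a-e\|$. Then $\|e\|\le2\|x-a\|$, and

$$g(x)\ge g(a+e)-Kd\ge g(a)+\langle p,x-a\rangle-2Kd-\tfrac\eta2\|x-a\|.$$

Thus $g(x)+\sigma(x)\ge g(a)+\frac\eta2\|x-a\|$ on $\mathbb B_r(a)$. Put

$$\rho:=\frac{\eta r}{4(4K+\eta)},\qquad\delta:=\frac{\eta r}{40},\qquad Q:=Y\cap\mathbb B_r(a).$$

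The function $g+\sigma$ has Lipschitz rank $4K+\eta$ and equals $g(a)$ at $a$. Hence it is at most $g(a)+\eta r/4$ at some point of $Q$. It is at least $g(a)+\eta r/2$ on the boundary of $Q$ in $Y$.

Let $\psi$ be the convolution of $\sigma|_Y$ with a smooth probability density on $E$ whose support is so small that $|\psi-\sigma|\le\delta$ on $Y$. For $h$ as in (b), the functions $h+\psi$ and $g+\sigma$ differ by at most $3\delta$ on $Q$. Since $6\delta<\eta r/4$, property (b) follows.

The inequality $\sigma(y+e)-\sigma(y)\le\max_{q\in P}\langle-q,e\rangle$, $e\in E$, passes to $\psi$. Consequently $\langle\nabla\psi(y),e\rangle\le\max_{q\in P}\langle-q,e\rangle$ for all $e\in E$. The restrictions to $E$ of the elements of $P$ form a compact convex set, so separation gives (a). △

The second lemma is the value function argument of [3, 5], adapted to finite maxima.

**Lemma 6.2 (regular multipliers for almost all shifts).** *Let $S\subset T$ be finite and nonempty, and let $Y=b+E$ be a finite-dimensional affine subspace. Let $Q\subset Y\cap U$ be nonempty and compact, and let $\psi$ be $C^1$ on $Y$. Then almost every $z\in\mathbb R^S$ has the following property. If $y$ minimizes $f_S^z+\psi$ over $Q$ and is interior to $Q$ relative to $Y$, then for some $\lambda\in\Delta(S^z(y))$ all extensions of $-\nabla\psi(y)$ belong to $\widehat\partial_EL_\lambda(y)$.*

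**Proof.** The function $v(z):=\min_Q(f_S^z+\psi)$ is Lipschitzian, and so it is differentiable almost everywhere by Rademacher's theorem. Fix a point $z$ of differentiability and put $\lambda:=\nabla v(z)$. Since $v$ is nondecreasing in each variable and $v(z+c\mathbf 1)=v(z)+c$, we have $\lambda\in\Delta(S)$.

Let $y$ be a minimizer. If $t\notin S^z(y)$, a small increase of $z_t$ does not change $f_S^z(y)$ and hence does not increase $v$. Thus $\lambda_t=0$, which shows that $\lambda\in\Delta(S^z(y))$.

For $x\in Q$ put $w(x):=(f_t(y)-f_t(x))_{t\in S}$. Then $f_S^{z+w(x)}(x)=f_S^z(y)$, and therefore

$$v(z+w(x))\le v(z)+\psi(x)-\psi(y).$$

Since $\|w(x)\|_\infty\le K\|x-y\|$, the left-hand side equals $v(z)+L_\lambda(y)-L_\lambda(x)+o(\|x-y\|)$. It follows that

$$L_\lambda(x)\ge L_\lambda(y)-\langle\nabla\psi(y),x-y\rangle+o(\|x-y\|),\qquad x\in Q.$$

For an interior point $y$ this is the required conclusion. △

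The last lemma passes from subspaces to the whole space. Its first part is a known property of the approximate subdifferential [9], and we include a proof for completeness.

**Lemma 6.3 (extension of subgradients).** *Let $E$ be a finite-dimensional subspace.*

**(i)** *If $g$ is $K$-Lipschitzian on $U$ and $p\in\widehat\partial_Eg(y)$, then some $y^*\in\partial_ag(y)$ agrees with $p$ on $E$.*

**(ii)** *Let $X$ be Asplund, let $S\subset T$ be finite, and let $Y=b+E$. Suppose that $z^j\to z$ in $\mathbb R^S$, $y_j\to y$ in $Y\cap U$, $\lambda^j\in\Delta(S^{z^j}(y_j))$, and $y_j^*\in\widehat\partial_EL_{\lambda^j}(y_j)$. Then there are $\lambda\in\Delta(S^z(y))$ and $y^*\in\partial L_\lambda(y)$ such that $\lambda^j\to\lambda$ and $\|y_j^*-y^*\|_E\to0$ along a subsequence.*

**Proof.** In (i) we may assume that $\|p\|\le K$. For each finite-dimensional subspace $E'$ and each $\eta\in(0,1]$, apply Lemma 6.1 with $a=y$, $E_0=E$, $Y=y+E'$, and $h=g$. This gives $y'\in\mathbb B_\eta(y)$ and $q\in\widehat\partial_{E'}g(y')$ with

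$$\|q\|\le3K+1,\qquad\|q-p\|_E\le\eta.$$

Let $y^*$ be a weak\* cluster point of this bounded net as $E'$ increases and $\eta\downarrow0$. Then $y^*|_E=p|_E$. Since $\widehat\partial_{E'}g\subset\widehat\partial_{E''}g$ for $E''\subset E'$, description (2.2) shows that $y^*\in\partial_ag(y)$.

To prove (ii), pass to a subsequence with $\lambda^j\to\lambda$ and $y_j^*|_E\to q\in E^*$. If $\lambda_t>0$, then $t\in S^{z^j}(y_j)$ for large $j$, and so $t\in S^z(y)$.

The Lipschitz rank of $L_{\lambda^j}-L_\lambda$ tends to zero. On the finite-dimensional space $Y$, the sum rule and the closedness of the graph of the limiting subdifferential thus give $q\in\partial(L_\lambda|_Y)(y)$.

Let $\pi$ be a bounded linear projection of $X$ onto $E$, and let $\iota_Y$ be the indicator function of $Y$. Composition with $\pi$ maps regular subgradients of $L_\lambda|_Y$ to regular subgradients of $L_\lambda+\iota_Y$. Hence

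$$q\circ\pi\in\partial(L_\lambda+\iota_Y)(y)\subset\partial L_\lambda(y)+E^\perp$$

by the sum rule, which provides the required $y^*$. △
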